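# Sharp Iteration Bounds for Log-Truncated EM in Low-Noise Mixture Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang and Hao (2026) fit mixture regressions by a generalized EM (GEM) algorithm with a log-truncated likelihood and estimated scales, and prove local geometric convergence. We determine how much faster such algorithms can reach an accuracy $\eta$ above the noise level. We assume a fixed number of separated components, sub-Gaussian covariates, sub-exponential errors, a two-sided small-ball condition, and dimension $p\le n^{1-\delta}$. For any positive, continuous, symmetric unimodal working density with an exponential moment, every GEM sequence whose initial scales and log-likelihood are bounded below needs $\log_2\log\min(n,1/\eta)-O(1)$ iterations. From a local start, the log-truncated algorithm attains this bound up to an additive constant when $\eta\ge1/n$. Smaller $\eta$ adds an iterated-logarithm term, which is also necessary. More generally, working tails $\exp(-|u|^q)$, $0<q\le2$, give convergence order exactly $1+1/q$, so Gaussian EM with estimated variances has order $3/2$. The obstacle is the scale update. With the scale held at a small value $\alpha$, two log-truncated iterations from a local start give coefficient error $O(\alpha)$, provided the errors have a bounded second logarithmic moment at that scale. One iteration does not suffice.

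**MSC2020 subject classifications:** Primary 62J05, 62F35; secondary 62H30, 65K05.

## 1 Introduction

Most guarantees for EM in mixture regression are geometric: each iteration removes a fixed fraction of the error (Balakrishnan et al., 2017; Kwon and Caramanis, 2020). Zhang and Hao (2026) prove a conditional guarantee of this type for a likelihood built from the score of Catoni (2012),
$$
\psi_\beta(u)=\operatorname{sign}(u)\log(1+|u|+|u|^\beta/\beta),\qquad 1<\beta\le2 .
$$
Their algorithm updates the weights, coefficients and component scales in turn. Their iteration bound is logarithmic in the inverse accuracy, and its form does not distinguish this likelihood from the Gaussian one.

Faster convergence is known for two components and squared loss when the noise is small. Ghosh and Ramchandran (2020) prove superlinear convergence of alternating minimization with sample splitting, and Luo and Hashemi (2024) obtain quadratic convergence of population EM. Chandrasekher et al. (2023) find the exponent $3/2$ for alternating minimization on fresh high-dimensional samples. That exponent comes from sampling fluctuations, unlike the $3/2$ below. These superlinear results do not estimate a scale. The link between small overlap and fast EM goes back at least to Ma et al. (2000), and a loss-dependent superlinear order is known for reweighted least squares in sparse recovery (Daubechies et al., 2010).

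We find the iteration count up to an additive constant, for any fixed number of components, with all parameters updated and one sample reused throughout. We know of no earlier bound of this precision in this setting, even for Gaussian EM.

**Interpretation.** Two regression hyperplanes cross. At fitted scale $h$, a fraction of order $h$ of the observations lies near a crossing and is shared with the wrong component, with residuals of order $h$. If the loss grows like $|u|^q$, the next scale $h^+$ must satisfy $h(h/h^+)^q\lesssim1$. Hence $h^+\gtrsim h^{1+1/q}$. The speed is therefore set by the tail of the working density, and light tails cap the order at two. The regression step sees the same observations through the score. For a logarithmic score their effect on that step is almost negligible.

Our contributions, under the assumptions of Section 2, are the following.

1. **A lower bound for every GEM sequence.** Theorem 4.1 uses only the acceptance condition on the auxiliary function and lower bounds on the initial scales and likelihood. It holds even for updates that know the true parameter.
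2. **A matching local upper bound.** Exact EM attains the bound for every $0<q\le2$. So does the blockwise algorithm of Zhang and Hao with an exact regression step (Theorem 4.2).
3. **Two iterations without the scale update.** At a small fixed scale, log-truncated EM needs two iterations from a local start (Theorem 5.1). We give a start from which one iteration fails, and from which the algorithm with the scale update needs the full count.

**Organization.** Section 2 states the assumptions and Section 3 defines the algorithms. Section 4 gives the matching bounds, Section 5 treats the fixed scale, and Section 6 concludes. All proofs are in the appendices.

## 2 Working likelihoods and the sampling model

### 2.1 Working densities

A *working density* is a density $f=f(0)e^{-\rho}$, where $\rho$ is finite, continuous, even, nondecreasing on $[0,\infty)$, and $\rho(0)=0$. It need not be the density of the errors. Throughout, $K\ge1$ is a fixed constant.

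**Assumption 1 (Tail exponent).** For $u\ge1$, $\rho(u)\asymp u^q\log^s(e+u)$. Here $0<q\le2$ and $s\ge0$, with $s=0$ if $q=2$.

This assumption gives constants $C$ and $\kappa>1$ such that
$$
1+\rho(tu)\le Ct^2\{1+\rho(u)\}\quad(t\ge1),\qquad \rho(\kappa u)\ge2\rho(u)\quad(u\ge1). \tag{1}
$$

**Assumption 2 (Convex loss).** The function $\rho$ is convex and differentiable, and $\psi=\rho'$ satisfies $\psi(tu)\le Kt\,\psi(u)$ for $t\ge1$, $u>0$.

Assumption 2 forces $q\ge1$ and $\psi>0$ on $(0,\infty)$. The log-truncated score satisfies
$$
g(u)\le\psi_\beta(u)\le2g(u),\qquad g(u)=\log(1+u),\quad u\ge0. \tag{2}
$$
Since $g$ is concave, both assumptions hold for it, with $q=s=1$.

### 2.2 The sampling model

We observe $n$ pairs $(X,Y)$ with
$$
Y=X^\top b^\star_Z+\xi,\qquad \mathbb P(Z=i)=\pi_i^\star,\quad i=1,\dots,m .
$$
The pairs $(X,Z)$ are i.i.d., and $X\in\mathbb R^p$ is independent of $Z$.

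**Assumption 3 (Components and design).** We have $m\ge2$, $\pi_i^\star\ge\pi_{\min}>0$, $\|b_i^\star\|\le B-1/K$, and $\|b_i^\star-b_l^\star\|\ge1/K$ for $i\ne l$. For every unit vector $v$ and $t>0$,
$$
\mathbb E\exp\{(X^\top v)^2/K^2\}\le2,\qquad \mathbb P(|X^\top v|\le t)\le Kt .
$$

**Assumption 4 (Errors and dimension).** We have $p\le n^{1-\delta}$ for a fixed $\delta>0$, and $\xi=\sigma_Z\varepsilon$ with $0\le\sigma_i\le1$. The vectors $W=(X,\varepsilon)$ are i.i.d. and independent of the labels, and $\mathbb Ee^{|\varepsilon|/K}\le2$. For every unit $v\in\mathbb R^{p+1}$ and $0<t\le1$,
$$
t/K\le\mathbb P(|W^\top v|\le t)\le Kt .
$$

The last condition holds for centered log-concave $W$ with covariance comparable to the identity (Lovász and Vempala, 2007). Thus a standard Gaussian design with independent Gaussian, Laplace or log-truncated errors is covered. The noiseless case is included.

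Constants $c,C>0$ may change between lines. They depend on $\rho,K,\delta,m,B,\pi_{\min}$ and on constants fixed in a statement. They do not depend on $n$, $p$, the $\sigma_i$, the accuracy, or the scale floor below. We always take $n\ge C$.

## 3 GEM algorithms

Choose units so that the upper scale constraint is one. The parameter $\theta=(\pi_i,b_i,\alpha_i)_{i\le m}$ ranges over
$$
\Omega=\Bigl\{\pi_i\ge\pi_{\min},\ \sum_i\pi_i=1,\ \|b_i\|\le B,\ \alpha_{\min}\le\alpha_i\le1\Bigr\},
$$
where $\alpha_{\min}>0$ may be arbitrarily small. Write $\mathbb P_n$ for the sample average, $\ell_n$ for the average log-likelihood, and $r_i=Y-X^\top b_i$. The responsibilities and component objectives at $\theta$ are
$$
w_i=\frac{\pi_i\alpha_i^{-1}e^{-\rho(r_i/\alpha_i)}}{\sum_l\pi_l\alpha_l^{-1}e^{-\rho(r_l/\alpha_l)}},\qquad
F_i(b,\alpha)=\mathbb P_n\Bigl[w_i\Bigl\{\log\alpha+\rho\Bigl(\frac{Y-X^\top b}{\alpha}\Bigr)\Bigr\}\Bigr].
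$$
The auxiliary function is
$$
Q_n(\theta'\mid\theta)=\log f(0)+\sum_i\{(\mathbb P_nw_i)\log\pi_i'-F_i(b_i',\alpha_i')\}.
$$

A *GEM sequence* is any sequence in $\Omega$ with $Q_n(\theta^{t+1}\mid\theta^t)\ge Q_n(\theta^t\mid\theta^t)$. Along it, $\ell_n$ is nondecreasing (Dempster et al., 1977). We consider three examples. Each maximizes $Q_n$ over the weights, and a superscript $+$ marks the next iterate.

- **Exact EM.** The pair $(b_i^+,\alpha_i^+)$ minimizes $F_i$.
- **Blockwise EM.** First $b_i^+$ minimizes $F_i(\cdot,\alpha_i)$, and then $\alpha_i^+$ minimizes $F_i(b_i^+,\cdot)$. For $\psi=\psi_\beta$, this is Algorithm 1 of Zhang and Hao (2026) with fixed $\beta$ and an exact regression step.
- **Fixed-scale EM.** All scales stay at a common value $\alpha$, and $b_i^+$ minimizes $F_i(\cdot,\alpha)$.

## 4 Convergence theory with estimated scales

Let $\sigma_*=\max(\alpha_{\min},\sigma_1,\dots,\sigma_m)$, and define
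$$
\operatorname{err}(\theta)=\max_i\{\|b_i-b_i^\star\|+|\alpha_i-\sigma_i|\},\qquad T(\eta)=\inf\{t:\operatorname{err}(\theta^t)\le\eta\}.
$$
Let $\log^*x$ be the number of logarithms needed to bring $x$ to at most one. For $\eta\le1/3$, put
$$
L_q(n,\eta)=\frac{\log\log\min(n,1/\eta)}{\log(1+1/q)},\qquad N_q(n,\eta)=L_q(n,\eta)+\{\log^*(1/\eta)-\log^*n\}_+ .
$$

The first result does not require a local start.

**Theorem 4.1 (Lower bound for every GEM sequence).** *Suppose Assumptions 3 and 4 hold, and fix $a_0,L>0$. With probability at least $1-C/n$, the following hold for all $\eta\in[\sigma_*,1/3]$ and all GEM sequences with $\min_i\alpha_i^0\ge a_0$.*

*(a) If $\liminf_{u\to\infty}\rho(u)/u^q>0$ for some $q>0$, and $\ell_n(\theta^0)\ge-L$, then $T(\eta)\ge L_q(n,\eta)-C$.*

*(b) If Assumption 1 holds, then $T(\eta)\ge N_q(n,\eta)-C$.*

A working density with an exponential moment satisfies $f(u)\le\int_{u-1}^uf\le Ce^{-cu}$ for $u\ge1$. Part (a) therefore applies to every such density with $q=1$.

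**Theorem 4.2 (Matching upper bound).** *Suppose Assumptions 1, 3 and 4 hold. Run exact EM or, under Assumption 2, blockwise EM. There are constants $r_0,C_*>0$ such that, with probability at least $1-C/n$, for every start in $\Omega$ with*
$$
(\|b_i^0-b_i^\star\|^2+\sigma_i^2)^{1/2}\le\alpha_i^0\le r_0,\qquad i=1,\dots,m,
$$
*and every $\eta\in[C_*\sigma_*,1/3]$,*
$$
\operatorname{err}(\theta^t)\le\eta\qquad\text{for all }t\ge N_q(n,\eta)+C .
$$
*If all $\alpha_i^0=r_0$, then $|T(\eta)-N_q(n,\eta)|\le C$.*

The radius $r_0$ does not shrink with the noise, and no contraction condition is assumed. For $\eta\ge1/n$, the two theorems give the following counts.

| Working density | Order | Iterations, up to $O(1)$ |
|---|---|---|
| Gaussian | $3/2$ | $\log_{3/2}\log(1/\eta)$ |
| $\propto e^{-\lvert u\rvert^q}$, $1<q<2$ | $1+1/q$ | $\log_{1+1/q}\log(1/\eta)$ |
| Log-truncated, Huber, logistic | $2$ | $\log_2\log(1/\eta)$ |
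| $\propto e^{-\lvert u\rvert^q}$, $0<q<1$ (exact EM) | $1+1/q>2$ | $\log_{1+1/q}\log(1/\eta)$ |

The log-truncated likelihood thus has the best order available to a light-tailed working density. The last row shows that the tail restriction is needed.

The error above includes the scales, as does the bound of Zhang and Hao. The next result concerns the coefficients alone.

**Proposition 4.1 (Regression coefficients).** *Suppose Assumptions 1–4 hold and $\psi'$ is continuous, positive and bounded, as for the log-truncated and Gaussian scores. With probability at least $1-C/n$, blockwise EM has the following properties.*

*(a) Let $m=2$, $\min_i\alpha_i^0\ge a_0$ and $\eta\in[\sigma_*,1/3]$. If $t\ge1$ and $\|b_1^t-b_1^\star\|\le\eta$, then $t\ge L_q(n,\eta)-C$.*

*(b) Let $\varepsilon$ be symmetric and independent of $X$, and let $\sigma_*\le\min(c,K\min_i\sigma_i)$. From a start as in Theorem 4.2, for all $t\ge N_q(n,\sigma_*)+C$,*
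$$
\max_i\|b_i^t-b_i^\star\|\le\sigma_*\{G_n+C\sigma_*\log^3(1/\sigma_*)\},
$$
*where $G_n\ge0$ is a random variable with $\mathbb EG_n\le C\sqrt{p/n}$.*

For example, let $\sigma_*=n^{-\gamma}$ in part (b), with fixed $\gamma>1/2$. The log-truncated algorithm then reaches the known-label rate $\sigma_*\sqrt{p/n}$ in $\log_2\log n+O(1)$ iterations.

The proofs are in Appendices B–D.

## 5 Convergence theory with a fixed scale

Theorem 4.1 leaves open the possibility of starting at a very small scale. The logarithmic score can exploit this, provided the scale stays there.

**Theorem 5.1 (Two iterations).** *Suppose Assumption 3 holds, $n\ge Cp$ and $\psi=\psi_\beta$. There is $r_1\in(0,1/K)$ such that the following holds with probability at least $1-C/n$. Let $\alpha\in[\alpha_{\min},c]$, and let the errors be any numbers with*
$$
\mathbb P_n\log^2(1+|\xi|/\alpha)\le K .
$$
*From every start with $\max_i\|b_i^0-b_i^\star\|\le r_1$, fixed-scale EM satisfies*
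$$
\max_i\|b_i^1-b_i^\star\|\le C\sqrt\alpha,\qquad \max_i\|b_i^t-b_i^\star\|\le C\alpha\quad(t\ge2).
$$

The errors may depend on the design, and Cauchy or Pareto tails are allowed. The mechanism is related to exact recovery by $\ell_1$ regression (Candès and Tao, 2005): at a small scale, the logarithmic score is nearly a multiple of the sign function.

**Proposition 5.1 (Sharpness and the cost of the scale update).** *In Theorem 5.1, let $m=2$, $\xi=0$ and $X\sim N(0,I_p)$ with $2\le p\le n^{1-\delta}$. Fix a unit vector $v\perp b_2^\star-b_1^\star$. Start from $b_i^0=b_i^\star+r_1v$ and $\alpha_i^0=\alpha\le c$. With probability at least $1-C/n$:*

*(a) fixed-scale EM has $\|b_1^1-b_1^\star\|\ge\alpha^{1-c}$;*

*(b) blockwise EM has $T(\eta)\ge N_1(n,\eta)-C$ for all $\eta\in[\alpha_{\min},1/3]$.*

Deleting the scale step from the algorithm of Zhang and Hao can therefore reduce the count from at least $\log_2\log n-C$ to two. For power scores, the order remains finite even at the population level.

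**Proposition 5.2 (Power scores).** *Let $X\sim N(0,I_2)$ and $Y=\pm X^\top b^\star$ with an independent fair sign and $b^\star\neq0$. Given the lines $\pm b$, assign each observation to the nearer one and refit by population $L^q$ regression, $1<q\le2$. If $\phi$ is the angle between $b$ and $b^\star$, the next angle is $(c_q+o(1))\phi^{q/(q-1)}$ as $\phi\to0$, where $c_q>0$.*

For $q=2$ this is the known quadratic rate. The proofs are in Appendices E and F.

## 6 Conclusions

Under our assumptions, and above the noise level, the logarithmic iteration bound for log-truncated EM improves to a doubly logarithmic one with an exact leading constant. From ordinary initial scales, no GEM rule and no other light-tailed working density improves that constant. Holding the scale at a small value does better and needs two iterations.

The upper bounds are local and count outer iterations only. For $q<1$, the exact M-step is a nonconvex problem. Apart from Proposition 4.1(b), we do not study accuracies below the noise level, where the usual linear theory of EM applies.

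## Appendix A. Uniform sample bounds

Let $D=\min_{i\ne l}|X^\top(b_i^\star-b_l^\star)|$ and $\zeta=C_0p\log n/n$ for a large constant $C_0$. Under Assumptions 3 and 4, $1/n\le\zeta\le n^{-\delta/2}$. The following three statements hold together with probability at least $1-C/n$.

**(E1)** For every label $l$, unit $v$ and $t\ge0$, let $A$ be either $\{Z=l,|W^\top v|\le t\}$ or $\{Z=l,|W^\top v|>t\}$. Then
$$
\tfrac12\mathbb P(A)-\zeta\le\mathbb P_n(A)\le2\mathbb P(A)+\zeta .
$$

**(E2)** For every unit $v$ and every set $A$ of observations with $\mathbb P_n(A)\le x\le1$,
$$
\mathbb P_n[1_A(W^\top v)^2]\le C\{x\log^2(e/x)+p/n\}.
$$
In particular, $\mathbb P_n(W^\top v)^2\le C$, and $\|W\|\le C\sqrt n$ for every observation.

**(E3)** Every observation has $D\ge n^{-2}$.

For (E1), use the relative Vapnik–Chervonenkis inequalities (Boucheron et al., 2005, Theorem 5.1). For a class with growth function $\mathcal S$, put $\gamma=\{\log\mathcal S(2n)+\log(4n)\}/n$. Each of
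$$
\mathbb P(A)-\mathbb P_n(A)\le2\sqrt{\gamma\mathbb P(A)},\qquad \mathbb P_n(A)-\mathbb P(A)\le2\sqrt{\gamma\mathbb P_n(A)}
$$
holds uniformly with probability at least $1-1/n$. A slab is an intersection of two half-spaces, so $\log\mathcal S(2n)\le Cp\log n$.

For (E2), fix $k$ observations and a unit $v\in\mathbb R^p$. Markov's inequality gives $\mathbb P\{\sum(X_j^\top v)^2>K^2y\}\le2^ke^{-y}$. Set $y=C\{p+k\log(en/k)\}$, and take a union bound over $k$, the at most $(en/k)^k$ subsets, and a $1/2$-net of size $5^p$. Similarly, the $k$th largest $|\varepsilon_j|$ exceeds $y$ with probability at most $(2ne^{1-y/K}/k)^k$. It is therefore at most $C\log(en/k)$ for all $k$. The failure probabilities are at most $1/n$ because $k\log(en/k)\ge\log n$. Summing squares proves (E2).

Statement (E3) follows from the small-ball bound and a union bound.

Appendices B–D work on this event. By (E1) and the tail bounds, there is $c_0\in(0,1)$ such that, for all $i$ and unit $v$,
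$$
\mathbb P_n\{Z=i,\ c_0\le|W^\top v|\le1/c_0,\ |\varepsilon|\le1/c_0\}\ge\pi_{\min}/3. \tag{3}
$$

## Appendix B. Proof of Theorem 4.1

**Lemma B.1.** *There is $C_1\ge2$ with the following property. Let $\theta\in\Omega$ have $a=\min_k\alpha_k\ge C_1\zeta$. For all $i,l$ and all $u\in\mathbb R^{p+1}$ with $\|u\|\ge1/(2K)$,*
$$
\mathbb P_n\bigl[w_i1\{Z=l,\ |W^\top u|>c\alpha_i\}\bigr]\ge ca .
$$

*Proof.* On $\{Z=l\}$ we have $r_i=W^\top u'$ with $\|u'\|\le2B+1$. By (E1), for some $c'>0$,
$$
\mathbb P_n\{Z=l,|r_i|\le\alpha_i\}\ge c'\alpha_i-\zeta,\qquad \mathbb P_n\{Z=l,|W^\top u|\le c\alpha_i\}\le4K^2c\alpha_i+\zeta .
$$
For small $c$ and large $C_1$, the first set minus the second has mass at least $c'\alpha_i/2$. On the first set, $w_i\ge\pi_{\min}e^{-\rho(1)}a/\alpha_i$, because the denominator of $w_i$ is at most $1/a$. ∎

**One step.** Let $a_t=\min_i\alpha_i^t$. Consider a step from $a=a_t$ to $a^+=a_{t+1}$, and choose $i$ with $\alpha_i^+=a^+$. The difference $\ell_n(\theta)-Q_n(\theta\mid\theta)$ is an average entropy and lies in $[0,\log m]$. Hence
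$$
-L-\log m\le Q_n(\theta^+\mid\theta)\le\log f(0)+\log(1/a^+)-\mathbb P_n[w_i\rho(r_i^+/a^+)].
$$
Since $\rho(u)\ge c|u|^q-C$, this gives
$$
\mathbb P_n[w_i|r_i^+|^q]\le C(a^+)^q\log(e/a^+). \tag{4}
$$
Some $l$ has $\|b_l^\star-b_i^+\|\ge1/(2K)$. On $\{Z=l\}$, we then have $r_i^+=W^\top u$ with $\|u\|\ge1/(2K)$. If $a\ge C_1\zeta$, Lemma B.1 and (4) yield
$$
a^{1+q}\le C(a^+)^q\log(e/a^+). \tag{5}
$$

**Part (a).** Put $\lambda=1+1/q$ and $y_t=\log(e/a_t)\ge1$. Let $t_1$ be the first time with $a_t<C_1\zeta$. For $t<t_1$, inequality (5) gives
$$
y_{t+1}\le\lambda y_t+C+q^{-1}\log y_{t+1}.
$$
It follows first that $y_{t+1}\le Cy_t$, and then that $y_{t+1}\le\lambda y_t+C(t+1)$. Dividing by $\lambda^{t+1}$ and summing shows that $y_t\le C\lambda^t$ for $t\le t_1$.

If $\operatorname{err}(\theta^t)\le\eta$, then $a_t\le2\eta$. At time $t=\min\{T(\eta),t_1\}$, if finite, we therefore have $y_t\ge c\log\min(n,1/\eta)$. Thus
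$$
\min\{T(\eta),t_1\}\ge L_q(n,\eta)-C. \tag{6}
$$

**Part (b).** By (1) and (E2),
$$
\ell_n(\theta^0)\ge\log\{\pi_{\min}f(0)\}-\mathbb P_n\rho(r_1/a_0)\ge-C,
$$
so (4) and (6) apply. It remains to treat $1/\eta>n$, in which case $T(\eta)\ge t_1\ge1$.

At any step, choose $i,l$ as above. By (E1), a fraction at least $c$ of the sample has $Z=l$, $|r_i|\le C$ and $|r_i^+|\ge c$. On these observations,
$$
w_i\ge\pi_{\min}a\,e^{-\rho(C/a)}\ge e^{-C/a^2}.
$$
Then (4) gives $1/a^+\le\exp(C/a^2)$. For a large constant $A$, the sequence $z_t=A/a_t^2$ therefore satisfies $z_{t+1}\le e^{z_t}$. So $\log^*z_t$ increases by at most one per step.

We have $z_{t_1-1}\le An^2$, while $z_t\ge1/\eta$ at $t=T(\eta)$. At least $\log^*(1/\eta)-\log^*n-C$ further steps are needed after $t_1$. Together with (6), this proves (b). ∎

## Appendix C. Proof of Theorem 4.2

Write $r_i^\star=Y-X^\top b_i^\star$ and $e_i=(\|b_i-b_i^\star\|^2+\sigma_i^2)^{1/2}$.

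We first record a property of the scale step. By (1), $\rho(u/\kappa)\le\rho(1)+\rho(u)/2$ for all $u$. If $\alpha_i^+$ minimizes $F_i(b_i^+,\cdot)$ and $\kappa\alpha_i^+\le1$, comparison with $\kappa\alpha_i^+$ gives
$$
\mathbb P_n[w_i\rho(r_i^+/\alpha_i^+)]\le C_2:=2\log\kappa+2\rho(1). \tag{7}
$$

Fix $\Lambda\ge1$ with $\pi_{\min}\rho(c_0\Lambda)>8C_2$. Call $\theta$ *$h$-balanced* if $e_i\le\Lambda\alpha_i$ and $\alpha_i\le h$ for all $i$. Later constants may depend on $\Lambda$, and $r_0$ is chosen small after them.

### C.1 The overlap between components

**Lemma C.1.** *Let $\theta$ be $h$-balanced with $h\le r_0$, and put $\bar h=\max(h,\zeta)$. For all $i$ and unit $v$,*
$$
\mathbb P_n\bigl[1_{Z\ne i}\,w_i(1+|W^\top v|+|r_i^\star|/h)^2\bigr]\le\mu(h):=
\begin{cases}C\bar h\log^3(1/\bar h),&h>n^{-6},\\ \exp(-h^{-q/2}),&h\le n^{-6}.\end{cases}
$$

*Proof.* Let $v_k$ be a unit vector parallel to $b_k-b_k^\star$, and set
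$$
V=1+|W^\top v|+|\varepsilon|+\sum_k|X^\top v_k|,\qquad R=|r_i|/h .
$$
Consider an observation with $Z=l\ne i$. Balance gives
$$
|r_l|\le\Lambda\alpha_lV,\qquad |r_i^\star|/h\le R+\Lambda V,\qquad D/h\le R+\Lambda V. \tag{8}
$$
It therefore suffices to bound the average of $w_i(V+R)^2$ over such observations.

Suppose $R\ge\kappa\Lambda V$, and let $x=|r_i|/\alpha_i\ge R$. Then $\rho(r_l/\alpha_l)\le\rho(x)/2$ by (1), and $\alpha_l/\alpha_i\le x/R\le x$. Thus
$$
w_i\le\pi_{\min}^{-1}xe^{-\rho(x)/2}\le Ce^{-cR^q}. \tag{9}
$$
Whether or not $R\ge\kappa\Lambda V$, it follows that $w_i(V+R)^4\le CV^4$. By (8),
$$
w_i(V+R)^2\le CV^2\min\{1,(\bar hV/D)^2\}.
$$

Let $M$ be a large multiple of $\log(1/\bar h)$. By (E1), $\mathbb P_n(V>M)\le C\bar h$, so (E2) gives $\mathbb P_n[V^21_{V>M}]\le C\bar h\log^2(1/\bar h)$. Also $\mathbb P_n(D\le t)\le C(t+\zeta)$. The observations with $V\le M$ therefore contribute at most
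$$
CM^2\int_0^1\mathbb P_n(D\le\bar hM/\sqrt y)\,dy\le C\bar hM^3 .
$$
This proves the first bound.

If $h\le n^{-6}$, then $V\le C\sqrt n$, and (E3) with (8) gives $R\ge h^{-2/3}/2\ge\kappa\Lambda V$. Now (9) holds for every observation with $Z\ne i$, which proves the second bound. ∎

Let the *core* $\mathcal C_i(v)$ be the set in (3) intersected with $\{w_i\ge1/2\}$. Lemma C.1 gives $\mathbb P_n\{Z=i,w_i<1/2\}\le2m\mu(h)$. For small $r_0$, therefore,
$$
\mathbb P_n\{\mathcal C_i(v)\}\ge\pi_{\min}/4. \tag{10}
$$

### C.2 One iteration

**Lemma C.2.** *Let $\theta$ be $h$-balanced with $\sigma_*\le h\le r_0$. Put $\mu=\mu(h)$ and*
$$
\tau=\sigma_*+h\{\mu\log^s(1/\mu)\}^{1/q}.
$$
*For either algorithm in Theorem 4.2, $\theta^+$ is $C_3\tau$-balanced, where $C_3\ge1$ is a constant.*

*Proof.* **The blockwise regression step.** Let $x=\|b_i^+-b_i^\star\|$. We claim that $x\le C\tau$, and may assume $x\ge2\sigma_*/c_0^2$. Put $U=X^\top(b_i^+-b_i^\star)/x$, which equals $W^\top v$ for a unit $v$. Since $b_i^\star$ is feasible, optimality gives
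$$
\mathbb P_n\bigl[w_iU\psi\{(r_i^\star-xU)/\alpha_i\}\bigr]\ge0. \tag{11}
$$

Let $\psi_0=\psi\{c_0x/(2\alpha_i)\}>0$. On the core, $|r_i^\star|\le x|U|/2$, so the summand in (11) is at most $-c_0\psi_0/2$. A summand can be positive only if $x|U|<|r_i^\star|$. By Assumption 2, it is then at most
$$
w_i|U|\psi(|r_i^\star|/\alpha_i)\le Cw_i|U|(1+|r_i^\star|/x)\psi_0 .
$$
Positive summands with $Z=i$ have $|U|<\sigma_*|\varepsilon|/x$, so they contribute at most $C\psi_0\sigma_*/x$. Those with $Z\ne i$ contribute at most $C\psi_0\mu(1+h/x)$, by Lemma C.1. With (10), this gives
$$
c\le C\sigma_*/x+C\mu(1+h/x).
$$
Since $\mu$ is small and $q\ge1$, we obtain $x\le C(\sigma_*+h\mu)\le C\tau$.

**The new scale.** The choice of $\tau$ gives $\mu\rho(h/\tau)\le C$. By (1), (E2) and Lemma C.1,
$$
\mathbb P_n[w_i\rho(r_i^\star/\tau)]\le C\,\mathbb P_n(1+\varepsilon^2)+C\mu\{1+\rho(h/\tau)\}\le C .
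$$
Also $\rho(u+u')\le C\{1+\rho(u)+u'^2\}$ by (1). Hence
$$
F_i(b,\tau)\le(\mathbb P_nw_i)\log\tau+C\qquad\text{whenever }\|b-b_i^\star\|\le C\tau .
$$
We have $F_i(b_i^+,\alpha_i^+)\le F_i(b,\tau)$, with $b=b_i^\star$ for exact EM and $b=b_i^+$ for blockwise EM. Since $\rho\ge0$ and $\mathbb P_nw_i\ge\pi_{\min}/8$, it follows that $\alpha_i^+\le C_3\tau$.

**Balance.** For small $r_0$ we have $\kappa\alpha_i^+\le1$, so (7) applies. On $\{Z=i\}$, $r_i^+=e_i^+W^\top v$ for some unit $v$. By (10),
$$
\tfrac18\pi_{\min}\,\rho(c_0e_i^+/\alpha_i^+)\le C_2 .
$$
The choice of $\Lambda$ gives $e_i^+\le\Lambda\alpha_i^+$. ∎

### C.3 Counting the iterations

Let $\Phi(h)=2C_3h\{\mu(h)\log^s(1/\mu(h))\}^{1/q}$. Choose $r_0$ so that $\Phi(h)\le h/2$ for $h\le r_0$, and take $C_*\ge2C_3\max(1/r_0,2\Lambda+1)$. Define
$$
h_0=r_0,\qquad h_{t+1}=\max\{2C_3\sigma_*,\Phi(h_t)\}.
$$
This sequence is nonincreasing. By Lemma C.2, $\theta^t$ is $h_t$-balanced, so $\operatorname{err}(\theta^t)\le(2\Lambda+1)h_t$. If $h_t$ reaches $2C_3\sigma_*$, the required accuracy holds from then on. Before that, there are three phases.

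1. While $h_t\ge\zeta$, the numbers $y_t=\log(1/h_t)$ satisfy $y_{t+1}\ge\lambda y_t-C\log y_t$, with $\lambda=1+1/q$. For small $r_0$ they grow geometrically, so $\sum_t(\log y_t)/y_t\le C$. Multiplying the ratios $y_{t+1}/y_t$ gives $y_t\ge c\lambda^t$. Within $L_q(n,\eta)+C$ steps, either the accuracy is reached or $h_t<\zeta$.
2. While $n^{-6}<h_t<\zeta$, we have $h_{t+1}\le n^{-c}h_t$. This phase lasts at most $C$ steps.
3. Once $h_t\le n^{-6}$, we have $h_{t+1}\le\exp(-ch_t^{-q/2})$. The numbers $z_t=h_t^{-q/4}$ start above $\log n$ and satisfy $z_{t+1}\ge e^{z_t}$. A further $\{\log^*(1/\eta)-\log^*n\}_++C$ steps suffice.

This proves the upper bound. The last assertion of the theorem follows from Theorem 4.1(b) with $a_0=r_0$. ∎

## Appendix D. Proof of Proposition 4.1

**Part (a).** We may assume $\eta<1/K$, since otherwise the bound is trivial. Consider the step from $t-1$ to $t$, and let $S=X^\top(b_2^\star-b_1^\star)$. The point $b_1^+$ is interior, so $\mathbb P_n[w_1S\psi(r_1^+/\alpha_1)]=0$.

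By (E2), $\mathbb P_n(r_1^+-S1_{Z=2})^2\le C\eta^2$. Since $\psi$ is Lipschitz,
$$
\mathbb P_n[w_11_{Z=2}S\psi(S/\alpha_1)]\le C\eta/\alpha_1 .
$$
The summands on the left are nonnegative. If $a_{t-1}\ge C_1\zeta$, Lemma B.1 bounds their average below by $ca_{t-1}\alpha_1$. Hence $a_{t-1}\le\max(C_1\zeta,C\eta^{1/3})$. The bound $\log(e/a_k)\le C\lambda^k$ for $k\le t_1$, from Appendix B, now gives the claim.

**Part (b).** By Appendix C, after $N_q(n,\sigma_*)+C$ steps the iterates are $h$-balanced with $h=2C_3\sigma_*$. Also $\alpha_i\ge\sigma_i/\Lambda\ge ch$. Define $x$ and $U$ as in (11), so that $x\le Ch$, and let $y=r_i^\star/\alpha_i$. Then (11) reads
$$
\mathbb P_n\bigl[w_iU\{\psi(y)-\psi(y-xU/\alpha_i)\}\bigr]\le\mathbb P_n[w_iU\psi(y)].
$$
The summands on the left are nonnegative. On the core both arguments of $\psi$ are bounded, so the left side is at least $cx/\alpha_i$.

On the right, replace $w_i$ by $1_{Z=i}$. Since $|\psi(y)|\le C|y|$, Lemma C.1 bounds the change by $C\mu(h)$. For observations with $Z=i$, this uses $1-w_i=\sum_{l\ne i}w_l$ and $|U\varepsilon|\le U^2+\varepsilon^2$. As $\sigma_i/\alpha_i\le\Lambda$, what remains is at most
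$$
G=\sum_i\int_0^\Lambda\bigl\|\mathbb P_n[1_{Z=i}X\varepsilon\psi'(z\varepsilon)]\bigr\|\,dz .
$$
The averaged vectors are centered by symmetry, so $\mathbb EG\le C\sqrt{p/n}$. Finally, $\mu(h)\le C\sigma_*\log^3(1/\sigma_*)+C\sqrt{p/n}$. Take $G_n=C(G+\sqrt{p/n})$. ∎

## Appendix E. Proof of Theorem 5.1

When $n\ge Cp$, there is a constant $c_1>0$ such that, with probability at least $1-C/n$, for all $i$, unit $v$ and $t>0$,
$$
\mathbb P_n(X^\top v)^2\le C,\qquad \mathbb P_n\{Z=i,|X^\top v|\ge c_1\}\ge\pi_{\min}/2,\qquad \mathbb P_n(D\le t)\le Ct^{1/6}.
$$
The first bound is proved as in (E2), and the second follows from the Vapnik–Chervonenkis inequality. For the third, the Dvoretzky–Kiefer–Wolfowitz inequality gives $\mathbb P_n(D\le t)\le Ct+n^{-1/3}$, and (E3) covers $t<n^{-2}$.

**The E-step.** Suppose $h=\alpha+\max_k\|b_k-b_k^\star\|$ is below a small constant. Call an observation *bad* if $D\le6\sqrt h$, or $|\xi|>\sqrt h$, or $|X^\top(b_k-b_k^\star)|>\sqrt h$ for some $k$. Since $\sqrt h/\alpha\ge\alpha^{-1/2}$, the bounds above and Markov's inequality show that the bad fraction is at most $C\{h^{1/12}+\log^{-2}(1/\alpha)\}$.

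Any other observation with $Z=l\ne i$ has $|r_l|\le2\sqrt h$ and $|r_i|\ge4\sqrt h$. By convexity, $w_i\le Ce^{-\rho(2\sqrt h/\alpha)}\le Ch$ there. Thus
$$
\nu:=\sum_i\mathbb P_n[1_{Z\ne i}w_i]\le C\{h^{1/12}+\log^{-2}(1/\alpha)\}.
$$

**The regression step.** Define $x$ and $U$ as in (11). For a large constant $A$, a fraction at least $\pi_{\min}/4$ of the sample has $Z=i$, $w_i\ge1/2$, $|U|\ge c_1$ and $|\xi|\le A\alpha$. Suppose $x\ge2A\alpha/c_1$. Separating negative and positive summands in (11), and using (2), gives
$$
c\,g\{c_1x/(2\alpha)\}\le2\,\mathbb P_n[w_i|U|\,g(|r_i^\star|/\alpha)].
$$
Moreover,
$$
g(|r_i^\star|/\alpha)\le g(|\xi|/\alpha)+1_{Z\ne i}\{\log(1/\alpha)+|X^\top(b_Z^\star-b_i^\star)|\}.
$$
By Cauchy–Schwarz, the right side of the first inequality is at most $C+C\sqrt\nu\log(1/\alpha)$. Including the case $x<2A\alpha/c_1$, the next value of $h$ satisfies
$$
\log(h^+/\alpha)\le C+Ch^{1/24}\log(1/\alpha). \tag{12}
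$$

Choose $r_1$ with $C(2r_1)^{1/24}\le1/2$, and then take $\alpha$ small. The first application of (12) gives $h\le C\sqrt\alpha$. Since $\alpha^{1/48}\log(1/\alpha)$ is bounded, the second and all later applications give $h\le C\alpha$. ∎

## Appendix F. Proofs of Propositions 5.1 and 5.2

### F.1 Proof of Proposition 5.1

Assumption 4 holds with $\sigma_i=0$ and an independent normal $\varepsilon$. The variables $S=X^\top(b_2^\star-b_1^\star)$ and $N=r_1X^\top v$ are independent normals, where $r_1$ is the radius in Theorem 5.1. The two initial residuals are $(-N,-S-N)$ if $Z=1$, and $(S-N,-N)$ if $Z=2$.

For $i,l\in\{1,2\}$, let $A_{il}$ be the event that $Z=l$, $|S|\ge1$, and fitted line $i$ is the nearer one. Each has probability at least $c$. With probability at least $1-C/n$, each therefore has empirical mass at least $c/2$. Since the initial scales are equal, $w_i\ge\pi_{\min}$ on $A_{il}$.

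**Part (a).** Let $d=b_1^1-b_1^\star$. By Theorem 5.1, $\|d\|\le C\sqrt\alpha$, so $b_1^1$ is interior and
$$
\mathbb P_n\bigl[w_1S\,\psi_\beta\{(S1_{Z=2}-X^\top d)/\alpha\}\bigr]=0 .
$$
The summands with $Z=2$ and $|X^\top d|\le|S|/2$ are nonnegative. They include all of $A_{12}$ except a set of mass $C\alpha$, so they contribute at least $c\log(1/\alpha)$.

Every other summand has residual at most $3|X^\top d|$ in absolute value. By (2), (E2) and $g(uu')\le g(u)+u'$, their total absolute contribution is at most $C\{1+g(\|d\|/\alpha)\}$. Hence $\|d\|\ge\alpha^{1-c}$ for small $\alpha$.

**Part (b).** Fix $i$, and choose $l$ with $\|b_l^\star-b_i^1\|\ge1/(2K)$. By (E1), at least half of $A_{il}$ has $|Y-X^\top b_i^1|\ge c$. Either $\alpha_i^1>1/\kappa$, or (7) gives $\rho(c/\alpha_i^1)\le C$. In both cases $\alpha_i^1\ge c$. Apply Theorem 4.1(b) to the sequence starting at $\theta^1$. If $T(\eta)=0$, then $\eta\ge r_1$ and the bound is trivial. ∎

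### F.2 Proof of Proposition 5.2

Take $b^\star=(1,0)$ and $b\propto(\cos\phi,\sin\phi)$. The new coefficient $b^\star+d$ is the $L^q$ regression of $\operatorname{sign}(X^\top b)|X^\top b^\star|$ on $X$. By homogeneity and symmetry, we may replace $X$ by $x=(\cos t,\sin t)$ with $t$ uniform on $(0,\pi)$.

The response equals $x^\top b^\star$ except on $I=(\pi/2,\pi/2+\phi)$, where its sign is reversed. With $\psi(u)=\operatorname{sign}(u)|u|^{q-1}$, the first-order condition is
$$
\int_0^\pi x\,\psi(x^\top d)\,dt=\int_Ix\{\psi(-2\cos t-x^\top d)+\psi(x^\top d)\}\,dt .
$$
The left side is a positive constant times $\|d\|^{q-2}d$. Since $\psi$ is odd and Hölder of order $q-1$, the right side is $O(\phi^q)$. Thus $\|d\|=o(\phi)$, and the right side equals $q^{-1}2^{q-1}\phi^q\{(0,1)+o(1)\}$. It follows that $d=c_q\phi^{q/(q-1)}\{(0,1)+o(1)\}$. ∎
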